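# SUPERLINEAR CONVERGENCE OF AN INEXACT RESTORATION METHOD FOR SUBANALYTIC CONSTRAINTS WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov, Kurennoy and Solodov proved that inexact restoration is locally well defined and superlinearly convergent if the Lagrange multiplier is unique and satisfies the second-order sufficient condition. We obtain these conclusions near a stationary point without any constraint qualification. Our version of the method restores feasibility on the estimated active face, re-estimates the multipliers, and links the tolerances of its two phases. For subanalytic (in particular, analytic) constraints and sufficiently tight tolerances, we also weaken the second-order condition, to one that can hold when every multiplier is critical. For general smooth constraints the usual second-order condition suffices if the linearized constraints are slightly relaxed, and suitable tolerances give a quadratic rate. The rates hold for both the primal and the primal-dual sequences, and count outer iterations.

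## 1 Introduction

We study the problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ x\ge 0, \tag{1.1}
$$

with twice differentiable $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$. Put $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, and write $\nabla L$ and $\nabla^2L$ for its derivatives in $x$. The Karush–Kuhn–Tucker (KKT) system of (1.1) is

$$
\nabla L(x,\lambda)-\mu=0,\quad h(x)=0,\quad \mu\ge0,\quad x\ge0,\quad \langle\mu,x\rangle=0. \tag{1.2}
$$

An iteration of inexact restoration [18, 3] first moves to a nearly feasible point $\pi$. It then approximately solves

$$
\text{minimize}_x\ L(x,\lambda)\quad\text{subject to } x\in P(\pi,\tau):=\{x\ge0\mid \|h'(\pi)(x-\pi)\|\le\tau\}, \tag{1.3}
$$

where $\tau\ge0$ is a tolerance.

Birgin and Martínez [3] analyze the local behaviour of this method without regularity conditions, but assume that the subproblems have suitably localized solutions. Izmailov, Kurennoy and Solodov [13, Theorem 4.1] prove both solvability and superlinear convergence. They assume the strict Mangasarian–Fromovitz constraint qualification (SMFCQ), that is, uniqueness of the multiplier, and the second-order sufficient condition (SOSC). They also show by an example that the solutions assumed in [3] need not exist without a constraint qualification (CQ).

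More is known for other methods. Stabilized sequential quadratic programming (SQP) converges superlinearly under SOSC alone [8], and near a noncritical multiplier if there are only equality constraints [15]. Inexact restoration is used in [7] to globalize it. Under the hypotheses of [8] or [15], with Lipschitzian second derivatives, Wu, Wang and Hu [22] recently obtained primal quadratic convergence for a corrected version. Anitescu [1] uses quadratically constrained subproblems under the Mangasarian–Fromovitz CQ and quadratic growth. None of these results covers a problem in which that CQ fails and all multipliers are critical.

Our main result, Theorem 4.1, removes SMFCQ. For subanalytic $h$ it also replaces SOSC by a strictly weaker condition, and so covers some problems of the kind just mentioned (Example 5.1). The reason is geometric. However degenerate subanalytic equations are at a solution $\bar x$, their linearization at a *feasible* point $\pi$ passes within $O(\|\pi-\bar x\|^{1+\gamma})$ of $\bar x$, for some $\gamma>0$. Moreover, the curvature of $L$ matters only along these linearizations.

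Section 2 proves this estimate, in a form that allows infeasible $\pi$, and derives its consequences for (1.3). Section 3 treats the exact restoration method of [13] on a class of degenerate problems. Section 4 contains the main theorem. It concerns a modification of [13, Algorithm 4.1], and Section 5 shows that none of the changes can simply be dropped when $\tau=0$ is allowed. Section 6 passes to quadratic models. As in [13], we do not estimate the cost of restoring feasibility, which may be substantial for degenerate constraints.

We now fix the standing assumptions and notation. The triple $(\bar x,\bar\lambda,\bar\mu)$ solves (1.2), and the second derivatives of $f$ and $h$ are continuous at $\bar x$. Norms are Euclidean, and all rates are Q-rates. Let $\mathcal M$ be the set of multipliers $(\lambda,\mu)$ associated with $\bar x$, and let $\Lambda$ be the polyhedron of their first components. Set

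$$
A=\{i\mid \bar x_i=0\},\quad N=\{i\mid\bar x_i>0\},\quad F=\{x\ge0\mid x_A=0\},\quad H=\nabla^2L(\bar x,\bar\lambda).
$$

The critical cone is

$$
C=\{\xi\mid h'(\bar x)\xi=0,\ \xi_A\ge0,\ \langle\bar\mu,\xi\rangle\le0\},
$$

and SOSC means that $\langle H\xi,\xi\rangle>0$ on $C\setminus\{0\}$. When $A=\emptyset$, the multiplier $\bar\lambda$ is *critical* if $H\xi\in\operatorname{im}h'(\bar x)^{\rm T}$ for some nonzero $\xi\in\ker h'(\bar x)$.

We call $h$ *subanalytic* if its graph over some closed ball centred at $\bar x$ is a subanalytic set [2]. This includes analytic and semialgebraic mappings. No such property is required of $f$.

By Hoffman's lemma [12], the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual. The constant depends only on the matrix. In particular,

$$
\operatorname{dist}((\lambda,\mu),\mathcal M)=O(\|\nabla L(\bar x,\lambda)-\mu\|+\|\mu_N\|)\quad\text{for }\mu\ge0. \tag{1.4}
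$$

Whenever a point $\pi$ is under discussion, we write $e=\|\pi-\bar x\|$, $J=h'(\pi)$ and $\bar J=h'(\bar x)$.

## 2 Linearization at nearly feasible points

For $h(\pi)=0$, the first lemma is a quantitative form of Whitney's condition on secants and tangents [19]. That case is closely related to semismoothness of tame objects [4], and semismoothness underlies the methods in [11, 5]; see also [17] for linearization and restoration on smooth manifolds. For scalar analytic $h$, a related estimate of the radial derivative is [16, Proposition 4.2]. We need a version for mappings, valid off the zero set.

**Lemma 2.1** *Let $h$ be subanalytic and let $S\subset\mathbb R^n$ be a linear subspace. There are $\gamma\in(0,1]$ and $c>0$ such that every $\pi\in\bar x+S$ close to $\bar x$ admits $z\in\bar x+S$ with*

$$
\|z-\bar x\|\le c\,e^{1+\gamma},\qquad \|h'(\pi)(z-\pi)\|\le c\,\|h(\pi)\|. \tag{2.1}
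$$

**Proof.** After restricting $h$ and changing coordinates, we may assume that $S=\mathbb R^n$ and $\bar x=0$. For $\pi=0$ take $z=0$.

We use two results of [2, Theorem 0.1 and Corollary 4.9].

- A closed subanalytic set is the image of a real analytic manifold under a proper analytic mapping.
- Let an analytic function on a manifold vanish identically on no component. After composition with a suitable proper surjective analytic mapping, it has normal crossings. That is, in suitable coordinates centred at any point, it is a monomial times a nonvanishing analytic function.

Apply the first result to the graph of $h$ over a small closed ball $B$. On each component of the resulting manifold, apply the second to the product of those pullbacks of $x_i$, $h_j(x)$ and $\|x\|^2$ that are not identically zero. The factors of a function with normal crossings have normal crossings in the same coordinates. We thus obtain a compact analytic manifold $Y$ and an analytic mapping $\sigma$ of $Y$ onto $B$, with $h\circ\sigma$ analytic. In suitable coordinates $u$ centred at any point of $Y$, each of $\sigma_i$, $h_j\circ\sigma$ and $\|\sigma\|^2$ is either zero or a monomial times a nonvanishing analytic function.

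Consider such coordinates at a point of $\sigma^{-1}(0)$ near which $\sigma\not\equiv0$. Since $\|\sigma\|^2\ge0$, its monomial is $u^{2\alpha}$ for some multi-index $\alpha\ne0$. Since $|\sigma_i|\le\|\sigma\|$, each $\sigma_i$ is divisible by $u^\alpha$. Hence $\sigma(u)=u^\alpha w(u)$ with $w$ analytic and $w(0)\ne0$.

Let $u$ be small and $\pi=\sigma(u)\neq0$. Among the indices with $\alpha_i>0$, choose one with the smallest $|u_i|$. Then $|u_i|^{|\alpha|}\le|u^\alpha|=O(e)$. Define

$$
z=\pi-\frac{u_i}{\alpha_i}\frac{\partial\sigma}{\partial u_i}(u)=-\frac{u_i}{\alpha_i}\,u^\alpha\frac{\partial w}{\partial u_i}(u).
$$

Thus $\|z\|=O(e^{1+1/|\alpha|})$. By the chain rule,

$$
h'(\pi)(z-\pi)=-\frac{u_i}{\alpha_i}\frac{\partial(h\circ\sigma)}{\partial u_i}(u).
$$

If $g$ is a monomial times a nonvanishing analytic function, then $u_i\,\partial g/\partial u_i=O(|g|)$. This gives the second estimate in (2.1).

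The compact set $\sigma^{-1}(0)$ is covered by finitely many neighbourhoods on which either these estimates hold or $\sigma\equiv0$. Their union contains $\sigma^{-1}(\pi)$ for all small $\pi$. Take the largest constant and the smallest exponent. ∎

We next define the second-order conditions. For $p\in[1,\infty]$, let $C_p$ consist of those $\xi\in C$ for which there are sequences $\pi^j\to\bar x$ and $\xi^j\to\xi$ with $\pi^j\ge0$, $e_j=\|\pi^j-\bar x\|>0$ and

$$
h(\pi^j)=o(e_j^{\,p}),\qquad h'(\pi^j)\xi^j=o(e_j^{\,p-1}). \tag{2.2}
$$

We set $t^\infty=0$ for $0\le t<1$, so for $p=\infty$ both left-hand sides must vanish. The cone $C_\infty$ is an analogue of Whitney's cone of limits of tangent vectors [19]. We say that $\mathrm{SOSC}_p$ holds if

$$
\langle H\xi,\xi\rangle>0\quad\forall\,\xi\in C_p\setminus\{0\}. \tag{2.3}
$$

Taking $\pi^j=\bar x+\xi/j$ shows that $\mathrm{SOSC}_1$ is the usual SOSC. The cones shrink as $p$ grows, so the condition becomes weaker.

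**Lemma 2.2** (i) *Under $\mathrm{SOSC}_p$ there is $a\in(0,1)$ such that $\langle Hd,d\rangle\ge a\|d\|^2$ whenever*

$$
\pi\ge0,\quad 0<e\le a,\quad \|h(\pi)\|\le ae^p,\quad \|Jd\|\le ae^{p-1}\|d\|,
$$

$$
d_i\ge-a\|d\|\ \ (i\in A),\qquad\langle\bar\mu,d\rangle\le a\|d\|.
$$

(ii) *If $h$ is subanalytic, $\mathrm{SOSC}_\infty$ implies $\mathrm{SOSC}_p$ for some finite $p$.*

**Proof.** (i) Otherwise take counterexamples with $a=1/j$ and $\|d\|=1$. An accumulation point $\xi$ of these vectors lies in $C_p\setminus\{0\}$ and has $\langle H\xi,\xi\rangle\le0$.

(ii) Take a small $a$ from (i) for $p=\infty$. Let $T$ be the compact semialgebraic set of pairs $(\pi,d)$ with

$$
\pi\ge0,\quad e\le a,\quad\|d\|=1,\quad d_i\ge-a\ (i\in A),\quad\langle\bar\mu,d\rangle\le a,\quad\langle Hd,d\rangle\le a/2.
$$

The function $g(\pi,d)=\|h(\pi)\|+\|h'(\pi)d\|$ is continuous and subanalytic. By (i), on $T$ it can vanish only where $e=0$.

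The Łojasiewicz inequality [2, Theorem 6.4] applies to two continuous subanalytic functions on a compact set, the second vanishing wherever the first does. It bounds a positive power of the modulus of the second by a multiple of the modulus of the first. Hence $e^q=O(g)$ on $T$ for some $q>0$.

Suppose that a unit vector $\xi\in C_{q+1}$ has $\langle H\xi,\xi\rangle\le0$. The pairs $(\pi^j,\xi^j/\|\xi^j\|)$ from (2.2) then eventually lie in $T$, and $g=o(e_j^q)$ along them. This is a contradiction. ∎

These conditions yield an error bound that is Lipschitzian in the stationarity residual.

**Lemma 2.3** *Let $\mathrm{SOSC}_p$ hold with $p<\infty$, and suppose that $h$ is subanalytic or $p=1$. Then, for $(\pi,\lambda,\mu)$ near $(\bar x,\bar\lambda,\bar\mu)$ with $\pi\ge0$ and $\mu\ge0$,*

$$
e=O\big(\|\nabla L(\pi,\lambda)-\mu\|+\langle\mu,\pi\rangle^{1/2}+\|h(\pi)\|^{1/p}\big). \tag{2.4}
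$$

**Proof.** If not, there is a sequence of such triples tending to $(\bar x,\bar\lambda,\bar\mu)$, with $e>0$, along which

$$
\nabla L(\pi,\lambda)-\mu=o(e),\qquad\langle\mu,\pi\rangle=o(e^2),\qquad h(\pi)=o(e^p).
$$

Put $d=\pi-\bar x$ and assume that $d/e\to\xi$. Then $\bar J\xi=0$ and $\xi_A\ge0$. Also $\langle\mu,d\rangle\le\langle\mu,\pi\rangle=o(e^2)$, so $\xi\in C$.

In fact $\xi\in C_p$. This is clear for $p=1$. For subanalytic $h$, use the vectors $(\pi-z)/e$ in (2.2), with $z$ from Lemma 2.1 for $S=\mathbb R^n$.

Since $\mu_N=o(e^2)$, (1.4) provides $(\hat\lambda,\hat\mu)\in\mathcal M$ with $\lambda-\hat\lambda=O(e)$. Using $\langle\hat\mu,d\rangle\ge0$, we obtain

$$
\begin{aligned}
o(e^2)&=\langle\nabla L(\pi,\lambda)-\mu,d\rangle\\
&=\langle\nabla L(\pi,\lambda)-\nabla L(\bar x,\lambda),d\rangle+\langle\lambda-\hat\lambda,\bar Jd\rangle+\langle\hat\mu-\mu,d\rangle\\
&\ge e^2\langle H\xi,\xi\rangle+o(e^2).
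\end{aligned}
$$

This contradicts (2.3). ∎

The last lemma of this section estimates approximate stationary points of (1.3). It needs no bound on the multipliers of that subproblem.

**Lemma 2.4** *Let $\mathrm{SOSC}_p$ hold, $p\in[1,\infty]$. There are $b\in(0,1)$ and $c>0$ with the following property. Let $\tau\ge0$, with $\tau=0$ if $p=\infty$, and suppose that*

$$
\pi\ge0,\quad0<e\le b,\quad\|h(\pi)\|\le be^p,\quad\|\lambda-\bar\lambda\|\le b,\quad\|\eta\|\le b,\quad0\le\chi\le b,
$$

$$
z\in F\cap P(\pi,\tau/2),\qquad\|z-\bar x\|\le b/2.
$$

*Let $P_b=\{y\in P(\pi,\tau)\mid\|y-\bar x\|\le b\}$ and $\omega=\operatorname{dist}(\lambda,\Lambda)+\|\eta\|$. If $x\in P_b$ and*

$$
\langle\nabla L(x,\lambda)+J^{\rm T}\eta,\,x-y\rangle\le\chi\|x-y\|\quad\forall\,y\in P_b, \tag{2.5}
$$

*then, with the last term omitted when $\tau=0$,*

$$
\|x-\bar x\|\le c\big(\|z-\bar x\|+\omega e+\chi+\tau/e^{p-1}\big). \tag{2.6}
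$$

*Moreover, if the right-hand side of (2.6) with $\eta=0$ and $\chi=0$ is less than $b$, then (1.3) has a local minimizer obeying that bound.*

**Proof.** We take $b$ small, in particular smaller than $\bar x_i$ for all $i\in N$. The constants in $O(\cdot)$ below do not depend on $b$.

Put $d=x-z$. Then $d_A=x_A\ge0$, $\|d\|\le2b$ and $\|Jd\|\le2\tau$. If $\|Jd\|>be^{p-1}\|d\|$, then $\tau>0$ and $\|d\|\le2\tau/(be^{p-1})$, which gives (2.6). We may therefore assume that

$$
\|Jd\|\le be^{p-1}\|d\|, \tag{2.7}
$$

and hence that $\bar Jd=O(b\|d\|)$.

We first construct a test point for (2.5). The linear system $\bar J\xi=0$, $0\le\xi_A\le d_A$ is solved by zero. By Hoffman's lemma it has a solution with $\xi-d=O(b\|d\|)$. For this solution, $J\xi=(J-\bar J)\xi=O(e\|d\|)$. Let $\theta=\min\{1,2\|J\xi\|/\tau\}$, with $\theta=1$ if $\tau=0$, and set

$$
v=(1-\theta)\xi+\theta d,\qquad y=x-v=(1-\theta)(x-\xi)+\theta z.
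$$

Then

$$
0\le v_A\le x_A,\qquad v-d=O(b\|d\|),\qquad\|Jv\|\le\|J\xi\|+2\theta\tau=O(e\|d\|). \tag{2.8}
$$

Since $y-z=d-v=O(b^2)$, we have $\|y-\bar x\|\le b$ and $y\ge0$. If $\theta=1$, then $y=z$. If $\theta<1$, then

$$
\|J(y-\pi)\|\le(1-\theta)\tau+\|J\xi\|+\theta\tau/2=\tau.
$$

In both cases $y\in P_b$.

Let $\hat\lambda$ be the projection of $\lambda$ onto $\Lambda$, and let $\hat\mu=\nabla L(\bar x,\hat\lambda)=\bar\mu+O(b)$. We have the identity

$$
\begin{aligned}
\nabla L(x,\lambda)+J^{\rm T}\eta={}&[\nabla L(x,\lambda)-\nabla L(z,\lambda)]+[\nabla L(z,\lambda)-\nabla L(\bar x,\lambda)]\\
&+\hat\mu+(\bar J-J)^{\rm T}(\lambda-\hat\lambda)+J^{\rm T}(\lambda-\hat\lambda+\eta).
\end{aligned} \tag{2.9}
$$

Multiplying it by $v$ and using (2.5) and (2.8) gives

$$
\langle\nabla L(x,\lambda)-\nabla L(z,\lambda),v\rangle+\langle\hat\mu,v\rangle\le O\big((\|z-\bar x\|+\omega e+\chi)\|d\|\big). \tag{2.10}
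$$

The first term and the right-hand side are both $O(b\|d\|)$. By (2.8), it follows that $\langle\bar\mu,d\rangle\le O(b\|d\|)$. For small $b$, this and (2.7) allow us to apply Lemma 2.2(i), so $\langle Hd,d\rangle\ge a\|d\|^2$.

By the mean-value theorem and (2.8), the first term of (2.10) is then at least $a\|d\|^2/2$ for small $b$. The second term is nonnegative. Thus $\|d\|=O(\|z-\bar x\|+\omega e+\chi)$, and (2.6) follows.

Finally, $P_b$ is convex and compact, and contains $z$. A minimizer of $L(\cdot,\lambda)$ on $P_b$ satisfies (2.5) with $\eta=0$ and $\chi=0$. If (2.6) places it in the interior of the ball, it is a local minimizer of (1.3). ∎

## 3 Exact restoration

We begin with a case in which the exact restoration method [13, Algorithm 3.1] needs no modification. Suppose that no bound is active at $\bar x$, so that the multipliers $\mu$ can be omitted. The iteration is as follows.

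**Algorithm 3.1** Choose $(x^0,\lambda^0)$ and set $k=0$.

1. (Feasibility phase.) Let $\pi^k$ be a feasible point of (1.1) nearest to $x^k$.
2. (Optimality phase.) Find a stationary point $x^{k+1}$ of (1.3) with $\pi=\pi^k$, $\lambda=\lambda^k$ and $\tau=0$. Let $\eta^k$ be the multiplier of the constraint $h'(\pi^k)(x-\pi^k)=0$, of least norm if there are several.
3. Put $\lambda^{k+1}=\lambda^k+\eta^k$, and repeat with $k+1$ in place of $k$.

In this setting SMFCQ means that $h'(\bar x)$ has rank $l$. We replace it by the requirement that, for some $\nu>0$ and all feasible $\pi$ near $\bar x$,

$$
\text{every nonzero singular value of }h'(\pi)\text{ is at least }\nu\|\pi-\bar x\|. \tag{3.1}
$$

This holds if $h'$ has constant rank near $\bar x$. It also holds if $l=1$, $h'(\bar x)=0$ and $h''(\bar x)$ is nonsingular. On degenerate problems of the latter kind, SQP is typically attracted to critical multipliers and converges only linearly [14].

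**Theorem 3.1** *Let $A=\emptyset$ and $h''(x)-h''(\bar x)=O(\|x-\bar x\|)$, and let (3.1) and $\mathrm{SOSC}_\infty$ hold. There are $\varepsilon,\delta>0$ such that the following is true for runs of Algorithm 3.1 that start within $\varepsilon$ of $(\bar x,\bar\lambda)$ and obey $\|x^{k+1}-\pi^k\|\le\delta$.*

*As long as $\pi^k\ne\bar x$, the subproblem in step 2 has a local minimizer obeying this restriction. Either $\pi^k=\bar x$ for some $k$, or $\{(x^k,\lambda^k)\}$ converges quadratically to $(\bar x,\lambda^*)$ for some $\lambda^*\in\Lambda$.*

**Proof.** Let $\pi\ne\bar x$ be feasible and close to $\bar x$, and let $z$ be the projection of $\bar x$ onto $\pi+\ker J$. We claim that $z-\bar x=O(e^2)$.

Put $v=\pi-\bar x$. Expanding $h(\pi)=0$ and $Jv$ at $\bar x$ gives $\bar Jv=O(e^2)$ and $(J+\bar J)v=O(e^3)$. In particular, $v=v^0+O(e^2)$ for some $v^0\in\ker\bar J$. The vector $z-\bar x$ is the projection of $v$ onto $\operatorname{im}J^{\rm T}$. If it is nonzero, (3.1) provides $y$ with

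$$
\|z-\bar x\|=\langle J^{\rm T}y,v\rangle,\qquad\|J^{\rm T}y\|=1,\qquad\|y\|\le1/(\nu e).
$$

Then $\bar J^{\rm T}y=O(1)$, and

$$
\|z-\bar x\|=\langle y,(J+\bar J)v\rangle-\langle\bar J^{\rm T}y,v-v^0\rangle=O(e^2).
$$

Now let $(x^k,\lambda^k)$ be close to $(\bar x,\bar\lambda)$, let $\pi=\pi^k\neq\bar x$, and put $\Delta_k=\|x^k-\bar x\|+\operatorname{dist}(\lambda^k,\Lambda)$. Then $e\le2\Delta_k$. Take $\delta=b/2$. Lemma 2.4 gives the required local minimizer, and shows that every allowed $x^{k+1}$ satisfies $x^{k+1}-\bar x=O(e\Delta_k)$.

Let $\hat\lambda$ be the projection of $\lambda^k$ onto $\Lambda$. The vector

$$
\nabla L(x^{k+1},\lambda^k)+J^{\rm T}(\hat\lambda-\lambda^k)=\nabla L(x^{k+1},\hat\lambda)+(h'(x^{k+1})-J)^{\rm T}(\lambda^k-\hat\lambda)
$$

is $O(e\Delta_k)$, and by stationarity it belongs to $\operatorname{im}J^{\rm T}$. By (3.1) it equals $J^{\rm T}w$ with $w=O(\Delta_k)$. Hence $\hat\lambda-\lambda^k-w$ is a multiplier of the subproblem, and $\eta^k=O(\Delta_k)$. Consequently

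$$
\nabla L(x^{k+1},\lambda^{k+1})=(h'(x^{k+1})-J)^{\rm T}\eta^k=O(e\Delta_k),
$$

and (1.4) gives $\Delta_{k+1}=O(\Delta_k^2)$.

We finish as in [10]. For small $\varepsilon$, induction gives $\Delta_{k+1}\le\Delta_k/2$ and $\sum_{j\le k}\|\eta^j\|=O(\varepsilon)$, so the iterates stay in the region where these estimates hold. Thus $\lambda^k\to\lambda^*\in\Lambda$, and $\Delta_k\le\|x^k-\bar x\|+\|\lambda^k-\lambda^*\|=O(\Delta_k)$. The quadratic rate follows. ∎

## 4 Inexact restoration

We now allow active bounds, arbitrary degeneracy and inexactness. Without (3.1), the multipliers of (1.3) are unreliable (Example 5.2). We therefore estimate the multipliers separately, as is done by other means in [9, 21]. Given $\pi$, a previous estimate $\lambda^-$, an index set $I$ and $\rho>0$, consider the convex problem

$$
\text{minimize}_{\lambda,\mu}\ \|\nabla L(\pi,\lambda)-\mu\|+\rho\|\lambda-\lambda^-\|\quad\text{subject to }\mu\ge0,\ \ \mu_i=0\ (i\notin I). \tag{4.1}
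$$

Its level sets are compact, so it has a solution.

**Lemma 4.1** *There are $\bar\rho\in(0,1)$ and $c>0$ such that, if $I=A$, $e\le\rho\le\bar\rho$ and $\|\lambda^--\bar\lambda\|\le1$, every solution of (4.1) satisfies*

$$
\|\nabla L(\pi,\lambda)-\mu\|+\operatorname{dist}((\lambda,\mu),\mathcal M)\le ce,\qquad\|\lambda-\lambda^-\|\le\operatorname{dist}(\lambda^-,\Lambda)+ce/\rho.
$$

**Proof.** Write $r=\|\nabla L(\pi,\lambda)-\mu\|$ and $D=\operatorname{dist}((\lambda,\mu),\mathcal M)$. The projection of $\lambda^-$ onto $\Lambda$ lies within $1$ of $\bar\lambda$. Comparing $(\lambda,\mu)$ with the corresponding point of $\mathcal M$ gives

$$
r+\rho\|\lambda-\lambda^-\|\le O(e)+\rho\operatorname{dist}(\lambda^-,\Lambda).
$$

This proves the second estimate. It also bounds $(\lambda,\mu)$, and hence its projection onto $\mathcal M$, independently of $\rho$.

Comparing with the latter projection and using the triangle inequality gives $r\le O(e)+\rho D$. By (1.4), $D=O(r+e)$. For small $\bar\rho$, these two inequalities imply $r+D=O(e)$. ∎

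**Algorithm 4.1** Choose $K\ge1$, $\rho>0$, and functions $\varphi_0,\varphi_1,\varphi_2:\mathbb R_+\to\mathbb R_+$ vanishing at $0$. Choose $(x^0,\lambda^{-1})$, put $I=\{i\mid x^0_i\le\rho\}$, and set $k=0$.

1. (Feasibility phase.) Find $\pi^k\ge0$ with $\pi^k_I=0$, and a solution $(\lambda^k,\mu^k)$ of (4.1) for $\pi=\pi^k$ and $\lambda^-=\lambda^{k-1}$, such that
$$
\|h(\pi^k)\|\le\varphi_0(r_k),\quad\text{where } r_k=\|\nabla L(\pi^k,\lambda^k)-\mu^k\|. \tag{4.2}
$$
2. If $r_k=0$, stop: $(\pi^k,\lambda^k,\mu^k)$ solves (1.2).
3. (Optimality phase.) With $P_k=P(\pi^k,\varphi_2(r_k))$, find $x^{k+1}\in P_k$ and $\eta^k$ such that $\|\eta^k\|\le Kr_k$ and
$$
\langle\nabla L(x^{k+1},\lambda^k)+h'(\pi^k)^{\rm T}\eta^k,\,x^{k+1}-y\rangle\le\varphi_1(r_k)\|x^{k+1}-y\|\quad\forall\,y\in P_k. \tag{4.3}
$$
4. Return to step 1 with $k+1$ in place of $k$.

Step 3 accepts any stationary point of $L(\cdot,\lambda^k)$ on $P_k$, with $\eta^k=0$. It also accepts any solution of the approximate KKT conditions [13, (4.2)–(4.4)] that satisfies $\|\eta^k\|\le Kr_k$, a bound of the kind used in [3].

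As in [13], remote solutions of the subproblems must be excluded. We call the choices in steps 1 and 3 *admissible* if

$$
\|\pi^k-x^k\|\le K\|x^k-\bar x\|,\qquad\|x^{k+1}-\pi^k\|\le\delta. \tag{4.4}
$$

Write $e_k=\|\pi^k-\bar x\|$.

**Theorem 4.1** *Let $\mathrm{SOSC}_p$ hold for some $p\in[1,\infty)$, and consider either of two cases:*

(a) *$h$ is subanalytic, and $\gamma$ is the exponent of Lemma 2.1 for $S=\{\xi\mid\xi_A=0\}$;*

(b) *$p=1$, and we set $\gamma=1$.*

*There is $\kappa>0$ with the following property. Suppose that*

$$
\varphi_1(t)=o(t),\qquad\varphi_2(t)=o(t^p),\qquad\kappa\varphi_0(t)\le\varphi_2(t)\ \text{ for small }t, \tag{4.5}
$$

*and, in case (b) only, that $\varphi_2(t)\ge\kappa t^2$ for small $t$. Then for every $K\ge1$ there are $\varepsilon,\delta>0$ such that the assertions below hold whenever*

$$
0<\rho\le\varepsilon,\qquad\|x^0-\bar x\|\le\varepsilon\rho,\qquad\|\lambda^{-1}-\bar\lambda\|\le\varepsilon. \tag{4.6}
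$$

(i) *Algorithm 4.1 is well defined: after any admissible choices, the next phase has an admissible outcome. In step 1, one can take a projection of $x^k$ onto $\{\pi\ge0\mid\pi_I=0,\ h(\pi)=0\}$. In step 3, one can take a suitable local minimizer of $L(\cdot,\lambda^k)$ on $P_k$.*

(ii) *Every admissible run either stops with $\pi^k=\bar x$, or $(x^k,\lambda^k,\mu^k)\to(\bar x,\lambda^*,\mu^*)$ for some $(\lambda^*,\mu^*)\in\mathcal M$. In the latter case each of $\{x^k\}$, $\{\pi^k\}$ and $\{(x^k,\lambda^k,\mu^k)\}$ converges superlinearly.*

(iii) *If also $\varphi_1(t)=O(t^2)$ and $\varphi_2(t)=O(t^{p+1})$, these sequences converge with order at least $1+\gamma$. In case (b) the rate is therefore quadratic.*

**Proof.** For small $\varepsilon$, (4.6) implies $I=A$. The set in (i) is then closed and contains $\bar x$, so a projection onto it satisfies (4.2) and the first condition in (4.4).

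Take $\delta=b/2$, with $b$ from Lemma 2.4. We show by induction that

$$
\|x^k-\bar x\|\le2^{-k}\varepsilon\rho. \tag{4.7}
$$

Suppose this holds up to the index $k$, and let $\pi^k$ be any admissible choice. In the induction step, the constants in $O(\cdot)$ are independent of $k$, $\rho$ and small $\varepsilon$.

*The multipliers.* For $j\le k$ we have $e_j\le(K+1)2^{-j}\varepsilon\rho\le\rho$. Successive applications of Lemma 4.1 give $\lambda^0-\lambda^{-1}=O(\varepsilon)$ and

$$
r_j+\operatorname{dist}((\lambda^j,\mu^j),\mathcal M)=O(e_j),\qquad\lambda^j-\lambda^{j-1}=O(e_{j-1}+e_j/\rho), \tag{4.8}
$$

the last estimate being for $j\ge1$. The increments are thus $O(2^{-j}\varepsilon)$, so $\lambda^j-\bar\lambda=O(\varepsilon)$. This justifies each application of the lemma, and also gives $\mu^k-\bar\mu=O(\varepsilon)$.

*The residual.* By construction $\langle\mu^k,\pi^k\rangle=0$. By (4.2) and (4.5), $\|h(\pi^k)\|^{1/p}\le r_k$ for small $\varepsilon$. Lemma 2.3 therefore gives $e_k\le c_1r_k$, where $c_1$ does not depend on $K$, $\kappa$ or the functions $\varphi_i$. Together with (4.8), this shows that the algorithm stops exactly when $\pi^k=\bar x$. Assume that it does not stop.

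*A comparison point.* In case (a), Lemma 2.1 gives $z\in F$ with $z-\bar x=O(e_k^{1+\gamma})$ and

$$
\|h'(\pi^k)(z-\pi^k)\|\le c_2\|h(\pi^k)\|\le c_2\varphi_2(r_k)/\kappa.
$$

In case (b), take $z=\bar x$. By Taylor's formula,

$$
\|h'(\pi^k)(z-\pi^k)\|\le\|h(\pi^k)\|+c_2e_k^2\le(1+c_2c_1^2)\varphi_2(r_k)/\kappa.
$$

In both cases $c_2$ depends only on the problem. We fix $\kappa$ so that the right-hand side is at most $\varphi_2(r_k)/2$.

*The step.* For small $\varepsilon$, Lemma 2.4 applies with $\tau=\varphi_2(r_k)$, $\chi=\varphi_1(r_k)$ and $\omega=O(e_k)$. Indeed, (4.2), (4.5) and (4.8) give $h(\pi^k)=o(e_k^p)$, and (4.4) gives $\|x^{k+1}-\bar x\|\le b$. Every admissible $x^{k+1}$ therefore satisfies

$$
\|x^{k+1}-\bar x\|=O\big(e_k^{1+\gamma}+\varphi_1(r_k)+\varphi_2(r_k)/e_k^{p-1}\big)=o(e_k). \tag{4.9}
$$

The same lemma supplies a local minimizer on $P_k$ obeying this bound. It satisfies (4.4), and (4.3) holds with $\eta^k=0$ because $P_k$ is convex. For small $\varepsilon$, (4.9) yields

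$$
\|x^{k+1}-\bar x\|\le\frac{e_k}{2(K+1)}\le\frac12\|x^k-\bar x\|.
$$

This completes the induction and proves (i).

*The rates.* Since $e_k\le(K+1)\|x^k-\bar x\|$ for all $k$, (4.9) gives superlinear convergence of $\{x^k\}$ and $\{\pi^k\}$. We also have $e_{k+1}\le e_k/2$. Summing the increments in (4.8) shows that $\lambda^k\to\lambda^*\in\Lambda$ and $\lambda^k-\lambda^*=O(e_k/\rho)$. With $\mu^*=\nabla L(\bar x,\lambda^*)$, we likewise get $\mu^k-\mu^*=O(e_k/\rho)$.

As $\rho$ is fixed during a run, the primal-dual error lies between $\|x^k-\bar x\|$ and a constant multiple of it. This proves (ii). Under the assumptions of (iii), the bound in (4.9) is $O(e_k^{1+\gamma})$, and the same comparisons prove (iii). ∎

Case (b) covers every problem covered by [13, Theorem 4.1]. It uses no CQ, and its quadratic rate does not need Lipschitzian second derivatives. Its mechanism is familiar from inexact and stabilized SQP [20]: the tolerance absorbs the Taylor remainder of the constraints. In case (a) the tolerance may be far smaller than that remainder, or zero. This is what permits the weaker second-order conditions.

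The test (4.2) does allow inexact restoration. Suppose that $\varphi_0$ is nondecreasing and positive for $t>0$, and that trial points in $F$ approach an admissible feasible point other than $\bar x$. By (2.4) their residuals stay bounded away from zero, so they eventually pass the test.

For subanalytic constraints, the parameters can be chosen without knowing $p$, $\kappa$ or $\varepsilon$. We use a logarithmic threshold, as in the identification technique of [6]. Given $x^0\ge0$, $\lambda^{-1}$ and $\mu^{-1}\ge0$ not solving (1.2), put

$$
R=\|\nabla L(x^0,\lambda^{-1})-\mu^{-1}\|+\|h(x^0)\|+\langle\mu^{-1},x^0\rangle,\qquad\rho=1/|\log R|. \tag{4.10}
$$

**Corollary 4.1** *Let $h$ be subanalytic and let $\mathrm{SOSC}_\infty$ hold. Let $K\ge1$ and $\varphi_1(t)=O(t^2)$. Take either $\varphi_0=\varphi_2=0$, or $\varphi_2(t)=\exp(-1/t)$ and $\varphi_0(t)=t\varphi_2(t)$ for $t>0$. Then, for some $\delta>0$, the conclusions of Theorem 4.1 hold with the choice (4.10) for all such starting points close enough to $(\bar x,\bar\lambda,\bar\mu)$. The order of convergence is at least $1+\gamma$.*

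**Proof.** By Lemma 2.2(ii), $\mathrm{SOSC}_p$ holds for some finite $p$. The stated functions meet the requirements of case (a), including those of (iii), for every $p$ and $\kappa$. As the starting point tends to $(\bar x,\bar\lambda,\bar\mu)$, we have $\rho\to0$. By Lemma 2.3, $\|x^0-\bar x\|=O(R^{1/\max\{2,p\}})=o(\rho)$. Hence (4.6) holds. ∎

## 5 Solvability and degenerate examples

Section 5 of [13] asks whether the approximate KKT system of the optimality phase has a suitably localized solution without a CQ, and shows that in general it does not. The answer becomes positive for subanalytic constraints, if $\pi$ lies on the active face and the tolerances are at least those in the next statement.

**Proposition 5.1** *In case (a) of Theorem 4.1, there is $c>0$ with the following property. Let $(\pi,\lambda,\mu)$ be close to $(\bar x,\bar\lambda,\bar\mu)$, with $\pi\in F$, $\mu\ge0$, $\mu_N=0$ and $\|h(\pi)\|\le r^p$, where $r=\|\nabla L(\pi,\lambda)-\mu\|$. Then some $(x,\eta,\zeta)$ satisfies*

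$$
\|\nabla L(x,\lambda)+J^{\rm T}\eta-\mu-\zeta\|\le cr^{1+\gamma},\qquad\|J(x-\pi)\|\le c\|h(\pi)\|,
$$

$$
x\ge0,\quad\mu+\zeta\ge0,\quad\langle\mu+\zeta,x\rangle=0,\qquad\|(x-\pi,\eta,\zeta)\|\le cr.
$$

**Proof.** By Lemma 2.3, $e=O(r)$. Let $(\lambda+\eta,\mu+\zeta)$ be the projection of $(\lambda,\mu)$ onto $\mathcal M$. By (1.4), $(\eta,\zeta)=O(r)$. Take $x=z\in F$ from Lemma 2.1. The vector in the first inequality equals

$$
\nabla L(z,\lambda+\eta)-\nabla L(\bar x,\lambda+\eta)+(J-h'(z))^{\rm T}\eta=O(e^{1+\gamma}+er).
$$

The other relations follow from (2.1) and the definitions of $F$ and $\mathcal M$. ∎

In the examples, $n=2$ and we translate $\bar x$ to the origin. Bounds are inactive unless displayed. The first example lies outside the results of [1, 8, 13, 15, 22]. It also shows that no order greater than one is valid for all problems in case (a).

**Example 5.1** Let $m\ge3$ be odd, $f(x)=(x_1+x_2)^2/2$ and $h(x)=x_2^m-x_1^{m+1}$. Then $h'(0)=0$, $\Lambda=\mathbb R$ and $C=\mathbb R^2$. The matrix $\nabla^2L(0,\lambda)=f''(0)$ is singular for every $\lambda$. Hence every multiplier is critical and none satisfies SOSC.

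If $h(\pi^j)=o(e_j^{m+1})$, then $|\pi^j_1|\sim e_j$ and $\pi^j_2\sim e_j^{1+1/m}$. The relation $h'(\pi^j)\xi^j=o(e_j^m)$ then forces $\xi_2^j=O(e_j^{1/m})$. Thus $C_{m+1}$ lies in the first coordinate axis, $\mathrm{SOSC}_{m+1}$ holds, and Theorem 4.1 applies.

Now take $\varphi_0=\varphi_1=\varphi_2=0$ and restore by projection. At $\pi^k=(t,|t|^{1+1/m})\neq0$, the set $P_k$ is locally the line $x_2=-|t|^{1+1/m}/m+sx_1$, where $s=O(|t|^{1/m})$. Stationarity on this line gives $x_1+x_2=O(\|x\|^2)$. Hence

$$
x^{k+1}=\frac{|t|^{1+1/m}}{m}\big((1,-1)+o(1)\big).
$$

The distance from this point to the feasible set is at most $(2^{-1/2}+o(1))\|x^{k+1}\|$. So $e_{k+1}$ is comparable to $\|x^{k+1}\|$, and the order is exactly $1+1/m$.

In the remaining examples the usual SOSC holds with $\bar\lambda=0$, and we take $\tau=0$. The next one is a variant of [13, Example 5.1] without active bounds.

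**Example 5.2** (The multiplier update.) Let $f(x)=\|x\|^2/2$ and $h(x)=(x_2-x_1^2)\|x\|^2$. At a feasible point $\pi=(t,t^2)\ne0$, both $\|h'(\pi)\|$ and the distance from $0$ to $P(\pi,0)$ are asymptotic to $t^2$. For bounded $\lambda$ we have $\nabla L(x,\lambda)=x+O(\|x\|^2)$. Hence, for small $t$, every stationary point of (1.3) close to $0$ has a multiplier with

$$
|\eta|=\|\nabla L(x,\lambda)\|/\|h'(\pi)\|\ge1/2.
$$

Unless some $\pi^k$ equals $0$, Algorithm 3.1 cannot converge to a point of $\{0\}\times\Lambda$. In particular, $\|\pi-\bar x\|$ cannot be replaced by its square in (3.1).

**Example 5.3** (Restoration on the face.) Let $f(x)=x_1^2/2$ and $h(x)=x_2-x_1^2$, with the bound $x_2\ge0$. At $\pi=(t,t^2)$ with $t>0$, every $x\in P(\pi,0)$ has $x_1\ge t/2$ and $0\le x_2\le x_1^2$. If $x_1\le1/3$, a projection of $x$ onto the whole feasible set has first component at least $x_1-x_1^2\ge t/3$. With this restoration, convergence is at best linear, whatever multipliers are used.

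**Example 5.4** (The link between the tolerances.) Let $f(x)=\|x\|^2/2$ and $h(x)=(x_1,x_1x_2)$. If $\pi_1\ne0$, then $h'(\pi)$ is nonsingular and $P(\pi,0)=\{\pi\}$. Thus, if $\varphi_2=0$, an arbitrarily small restoration error prevents the optimality phase from moving.

**Example 5.5** (Subanalyticity.) Let $f(x)=\|x\|^2/2$ and $h(x)=\exp(-1/\|x\|^2)\sin(\log\|x\|)$, with $h(0)=0$. This function is infinitely differentiable. The feasible set consists of the origin and concentric circles, whose consecutive radii have a ratio less than $24$. For feasible $\pi^k\ne0$, the set $P(\pi^k,0)$ lies in the tangent line to one of these circles. Hence $\|x^{k+1}\|\ge e_k$, and projection gives $e_{k+1}\ge e_k/24$. Smoothness alone therefore cannot replace subanalyticity in case (a).

Finally, negative curvature on $C_\infty$ cannot be allowed if the subproblems are to have nearby minimizers. Suppose that $A=\emptyset$ and $\langle H\xi,\xi\rangle<0$ for some $\xi\in C_\infty$, with sequences as in (2.2). For large $j$ and $\lambda$ near $\bar\lambda$, the function $L(\cdot,\lambda)$ has negative curvature along $\xi^j\in\ker h'(\pi^j)$ throughout a fixed neighbourhood of $\bar x$. It therefore has no local minimizer on $P(\pi^j,0)$ in that neighbourhood.

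## 6 A composite-step variant

The Lagrangian in the optimality phase can be replaced by its second-order Taylor polynomial $q_k$ at $\pi^k$. For $\varphi_2=0$, the subproblem is then a tangential quadratic program. In contrast to the composite-step method of [13, Section 6], the normal phase must meet (4.2), and the derivatives are evaluated at its outcome.

**Theorem 6.1** *Replace $L(\cdot,\lambda^k)$ by $q_k$ in step 3 of Algorithm 4.1 and in Theorem 4.1(i). Under the assumptions of that theorem, assertions (i) and (ii) remain true. So does (iii), provided $f''(x)-f''(\bar x)$ and $h''(x)-h''(\bar x)$ are $O(\|x-\bar x\|)$.*

**Proof.** Let $G(x)=\nabla L(\pi,\lambda)+\nabla^2L(\pi,\lambda)(x-\pi)$, and repeat the proof of Lemma 2.4 with $G(x)$ in place of $\nabla L(x,\lambda)$.

The first bracket in (2.9) becomes $G(x)-G(z)=\nabla^2L(\pi,\lambda)d$, which obeys the same estimates as before. The second becomes

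$$
G(z)-\nabla L(\bar x,\lambda)=O(\|z-\bar x\|)+o(e),
$$

uniformly for bounded $\lambda$. Under the additional smoothness assumption, $o(e)$ improves to $O(e^2)$. This term is added to (2.6) and (4.9), and the rest of the proof of Theorem 4.1 is unchanged. ∎
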